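# A HALF-EXPONENTIAL LAW FOR THE DEGREE OF APPROXIMATION BY SPHERICAL ZONAL TRANSLATION NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zonal translation network on $S^q$ is formed from the translates of one activation function, without dilations. The cost of this restriction is determined for networks with unrestricted centres and coefficients. Let $\operatorname{hl}$ be a concave half-logarithm, $\operatorname{hl}(\operatorname{hl}X)=\log X$. An explicit $C^\infty$ activation is constructed for which $(\operatorname{hl}X)^{(q+1)/2+o(1)}$ translates approximate any de la Vallée Poussin kernel of degree at most $X$ uniformly within $1/X$. No integrable activation allows a smaller exponent, even in $L^1(S^q)$. The same law holds for the single function $|x-e_0|+x_1$, whose best degree of approximation over all activations is therefore half-exponential. With two suitable activations, a power of $\log X$ suffices.

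*Mathematics Subject Classification*: 41A25, 41A30, 41A46.

*Key words and phrases*: Spherical harmonics, Zonal translation networks, de la Vallée Poussin means, Nonlinear approximation, Half-exponential function.

## 1. Introduction

Fix an integer $q\ge1$. Points of the unit sphere $S^q\subset\mathbb R^{q+1}$ are written $x=(x_0,\dots,x_q)$, the coordinate vectors are $e_0,\dots,e_q$, and $\|\cdot\|_p$ refers to the normalized surface measure $\sigma$. An *activation* is a real function $\phi$ on $[-1,1]$ with $\phi(x_0)\in L^1(S^q)$. It generates the classes of zonal translation networks

$$\Sigma_n(\phi)=\Big\{c_0+\sum_{j=1}^nc_j\phi(x\cdot y_j):\ c_j\in\mathbb R,\ y_j\in S^q\Big\},\qquad n\ge1 .$$

H. N. Mhaskar, F. J. Narcowich and J. D. Ward (see [1]) obtained Jackson estimates for these classes under conditions on the Legendre coefficients of $\phi$. B. Sheng, J. Wang and S. Zhou (see [2]) converted the de la Vallée Poussin means into linear network operators for activations whose coefficients do not vanish. Their remainder is a product of two factors, one of which is small when $\phi$ is smooth and the other when its coefficients decay slowly. This raises the question of how much the best possible activation can achieve.

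The same conflict runs through later work. Suitable analytic activations give the Jackson order for every smoothness, when smoothness and error are measured in the same $L^p$ (see [1, 3]), whereas linearized ReLU$^k$ networks saturate (see [4]). On $\mathbb R^d$, R. DeVore and A. Ron [5] showed that free translates of a surface spline adapt to singularities as well as wavelets do, but only up to a fixed order. T. Hangelbroek and A. Ron [6] reached every order by giving each Gaussian its own width. In the spherical theory of K. Ivanov and P. Petrushev [7], the distance from a pole to the sphere serves as such a width. Lower bounds valid for all generators were proved on the torus by V. Maiorov [8] and by Dinh Dũng and C. A. Micchelli [9]. They concern whole smoothness classes and give no information on an individual function.

In the present paper we determine the price of having no width parameter. The de la Vallée Poussin kernel $v_N(t)=c_N\big(\frac{1+t}2\big)^N$ of [2], normalized by $\|v_N(x_0)\|_1=1$, is a bump of width about $N^{-1/2}$, so these kernels play the part of dilates. Put

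$$n_p(f,\phi;X)=\min\{n\ge1:\ \|f-G\|_p\le1/X\ \text{ for some }G\in\Sigma_n(\phi)\},$$

with $\min\emptyset=\infty$. Let $h$ be the convex solution of $h(h(x))=e^x$ given in Section 2, and let $\operatorname{hl}=h^{-1}$. The function $\operatorname{hl}X$ grows faster than every power of $\log X$ and more slowly than every power of $X$. Our main result, Theorem 5.2, states that for $1\le p\le\infty$

$$\min_\phi\ \limsup_{X\to\infty}\frac{\log\max_{N\le X}n_p(v_N(x_0),\phi;X)}{\log\operatorname{hl}X}=\frac{q+1}2 .$$

The same value is obtained for the single function $f(x)=|x-e_0|+x_1$. Thus, for small $\varepsilon>0$, one explicit activation approximates $f$ uniformly within

$$1/h\big(n^{2/(q+1)-\varepsilon}\big)$$

for all large $n$. For every activation, the $L^1$ error is at least $1/h\big(n^{2/(q+1)+\varepsilon}\big)$ for infinitely many $n$. This is a counterpart for translation networks of Newman's theorem [10] on the rational approximation of $|x|$.

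The optimal activation also serves Besov classes of every smoothness. If $0<\tau\le p$ and $r>q(1/\tau-1/p)$, a function with smoothness $r$ in $L^\tau$ is approximated within $1/X$ in $L^p$ by $X^{q/r}(\operatorname{hl}X)^{(q+1)/2+o(1)}$ translates (Theorem 4.2). This is the wavelet count up to the last factor, which we do not claim to be sharp for these classes. The law is peculiar to a single activation: two suitable activations reproduce the kernels $v_N$, $N\le X$, with $O(\log^{8q}X)$ translates (Theorem 4.3). Throughout, only the number of translates is counted. Our networks have nearly coalescing centres, and their coefficients are not bounded.

The construction uses the inversion of infinite convolutions by differential operators, due to I. I. Hirschman and D. V. Widder [11], and the cubature device of [1, 2]. Shifts of one infinite convolution were used for approximation of all orders by V. A. Rvachev [12]. The passage from single bumps to Besov classes follows the plan of [5, 6]. The lower bound starts from a power sum estimate of Turán's type [13]. Its sharp form comes from testing a Hankel form on reproducing kernels, as in [14], together with a trace inequality proved below.

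The letters $C,c$ denote positive constants which may change from line to line. The notation $A=O(B)$ means $|A|\le CB$, and $A\sim B$ means $cB\le A\le CB$.

## 2. Preliminaries on Spherical Harmonics and the Half-Logarithm

Solutions of $h(h(x))=e^x$ are classical (see [15]). We use the elementary one,

$$h(x)=x+\tfrac12\ \ (0\le x\le\tfrac12),\qquad h(x)=e^{x-1/2}\ \ (\tfrac12\le x\le1),\qquad h(e^x)=e^{h(x)}\ \ (x\ge0).$$

The equation holds on $[0,1]$ by inspection and extends by the last rule. Since $h'(e^x)=e^{h(x)-x}h'(x)$, induction shows that $h'$ is continuous, nondecreasing and at least $1$. Hence $\operatorname{hl}=h^{-1}$ is increasing and concave.

**Lemma 2.1.** *For each fixed $A>0$, as $X\to\infty$,*

$$\operatorname{hl}X=X^{o(1)},\qquad\log X=(\operatorname{hl}X)^{o(1)},\qquad\operatorname{hl}(X^A)=(\operatorname{hl}X)^{1+o(1)} .$$

*Proof.* The slope of $\operatorname{hl}$ decreases to $0$, since otherwise $\operatorname{hl}\circ\operatorname{hl}=\log$ would grow linearly. Also $\operatorname{hl}$ commutes with $\log$. Hence $\log\operatorname{hl}X=\operatorname{hl}(\log X)=o(\log X)$. The second relation is the first one applied at $\operatorname{hl}X$. Finally,

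$$\log\log\operatorname{hl}(X^A)=\operatorname{hl}(\log\log X+\log A)=\log\log\operatorname{hl}X+o(1).\qquad\square$$

For the following facts see [16, 17]. Let $H_l$ be the space of complex spherical harmonics of degree $l$, let $d_l=\dim H_l=O((l+1)^{q-1})$, and let $\Pi_L=\bigoplus_{l\le L}H_l$. The Laplace–Beltrami operator $\Delta$ acts on $H_l$ as $-\lambda_l$, where $\lambda_l=l(l+q-1)$. Let $P_l$ be the Legendre polynomial of $S^q$ with $P_l(1)=1$, and put

$$\hat\phi(l)=\int\phi(x_0)P_l(x_0)\,d\sigma(x),\qquad\phi*f(x)=\int\phi(x\cdot y)f(y)\,d\sigma(y).$$

The expansion of $\phi$ is $\sum\hat\phi(l)d_lP_l$, and the Funk–Hecke formula reads $\phi*Y=\hat\phi(l)Y$ for $Y\in H_l$. The projection $Y_lf=d_lP_l*f$ onto $H_l$ satisfies $\|Y_lf\|_\infty\le d_l\|f\|_1$.

With $\pi_i(\lambda)=\prod_{k=0}^{i-1}(\lambda-\lambda_k)$, the hypergeometric series of $P_l$ is

$$P_l(t)=\sum_{i=0}^lp_{i,l}(t-1)^i,\qquad p_{i,l}=\frac{\pi_i(\lambda_l)}{2^i\,i!\,(q/2)_i}.\tag{2.1}$$

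The cosine coefficients of $P_l(\cos\theta)$ are nonnegative, and the leading one is $\sim(l+1)^{-(q-1)/2}$. Therefore

$$P_l(\cosh a)\ge c(l+1)^{-(q-1)/2}e^{la},\qquad a\ge0.\tag{2.2}$$

**Lemma 2.2.** *For each integer $L\ge1$ there are a set $\mathcal C_L\subset S^q$ of $O(L^q)$ points and weights $a_\xi\sim L^{-q}$ such that $\int g\,d\sigma=\sum_{\xi\in\mathcal C_L}a_\xi g(\xi)$ for $g\in\Pi_L$. For such $g$ and $0<\tau\le p\le\infty$,*

$$\Big(\sum a_\xi|g(\xi)|^\tau\Big)^{1/\tau}\le C\|g\|_\tau,\qquad\|g\|_p\le CL^{q(1/\tau-1/p)}\|g\|_\tau,\qquad\|\Delta g\|_\tau\le CL^2\|g\|_\tau .$$

*Proof.* See [16, Chapters 5 and 6]. For the last inequality, write $\Delta$ as a sum of squares of angular derivatives and apply the Bernstein–Arestov inequality [18] on circles. $\square$

Splitting a smooth $\phi$ at degree $L'\ge L$, we obtain for $g\in\Pi_L$

$$\Big\|\phi*g-\sum_{\xi\in\mathcal C_{L+L'}}a_\xi g(\xi)\phi(x\cdot\xi)\Big\|_\infty\le\|g\|_\infty\sum_{l>L'}d_l|\hat\phi(l)|.\tag{2.3}$$

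The coefficients of $v_N$ are $\frac{N!\,\Gamma(N+q)}{(N-l)!\,\Gamma(N+l+q)}$ for $l\le N$ and $0$ for $l>N$ (see [19]). Thus $\hat v_N(l)=(1-\lambda_l/\lambda_{N+1})\hat v_{N+1}(l)$, and so

$$\hat v_N(l)=\omega_N(\lambda_l),\qquad\omega_N(\lambda)=\prod_{i>N}(1-\lambda/\lambda_i).$$

Put $s_N=\sum_{i>N}1/\lambda_i$, so that $1/(N+q)\le s_N\le1/N$. Then

$$1-s_N\lambda_l\le\hat v_N(l)\le e^{-s_N\lambda_l},\qquad\sum_{l>L}d_l\hat v_N(l)\le C(N+q)^{q/2}e^{-L^2/(2N+2q)}.\tag{2.4}$$

On $\mathbb C^{q+1}$ the dot denotes the bilinear product and $|\cdot|$ the Hermitian norm. Let

$$T_a=\{y\in\mathbb C^{q+1}:\ y\cdot y=1,\ |y|^2\le\cosh2a\}.$$

This set consists of the points $x\cos\theta+u\sin\theta$ with $x,u\in S^q$ orthogonal and $|\operatorname{Im}\theta|\le a$.

**Lemma 2.3.** (i) *If $g\in\Pi_l$ and $a>0$, then $\sup_{T_a}|g|\le e^{la}\|g\|_\infty$.*

(ii) *If $0<a\le1$ and $g$ is holomorphic near $T_a$, then $\|Y_lg\|_\infty\le Ca^{-1}d_le^{-la}\sup_{T_a}|g|$.*

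*Proof.* Part (i) is the usual growth estimate for the trigonometric polynomial $g(x\cos\theta+u\sin\theta)$. In (ii), the mean of $g(x\cos\theta+u\sin\theta)$ over $u$ equals $\sum\alpha_k\cos k\theta$ with $|\alpha_k|\le2e^{-ka}\sup_{T_a}|g|$. The value $Y_lg(x)$ is the integral of this series against $d_lP_l(\cos\theta)$ and the probability measure on $[0,\pi]$ proportional to $\sin^{q-1}\theta\,d\theta$. The terms with $k<l$ contribute nothing. $\square$

## 3. Polynomials in the Laplace–Beltrami Operator along Geodesics

A differential operator of order $2m$ at a point is a limit of difference quotients on a grid of $(2m+1)^q$ points. We show that about $m^{(q+1)/2}$ points suffice for polynomials in $\Delta$, if a small relative error is allowed. For $Q(\lambda)=\sum Q_j\lambda^j$ write $Q^*(\lambda)=\sum|Q_j|\lambda^j$.

**Lemma 3.1.** *Suppose that $\hat\phi(l)$ decays faster than every power of $l$. Let $m\ge1$, let $0<\eta\le1/2$, and let $\mathcal Q$ be a finite set of real polynomials of degree at most $m$. There is a set of at most $C(q)\,m^{(q+1)/2}\log^{q-1}(m/\eta)$ centres such that, for each $Q\in\mathcal Q$, some $\phi$-network $G$ with these centres satisfies*

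$$\Big\|G-\sum_lQ(\lambda_l)\hat\phi(l)d_lP_l(x_0)\Big\|_\infty\le\eta+\eta\sum_l(l+1)^qd_l\,Q^*(\lambda_l)\,|\hat\phi(l)| .$$

*Proof.* Regard $S^{q-1}$ as the unit sphere of $e_0^\perp$. For smooth $f$ and $u\in S^{q-1}$, define $c_i(f,u)$ by the formal Taylor expansion

$$\tfrac12\big[f(e_0\cos\theta+u\sin\theta)+f(e_0\cos\theta-u\sin\theta)\big]=\sum_ic_i(f,u)(\cos\theta-1)^i .$$

Thus $c_i(f,u)$ is a combination of derivatives of order at most $2i$ along one geodesic. Let $Y\in H_l$ with $\|Y\|_\infty\le1$. Then $c_i(Y,u)$ is a polynomial in $u$, it vanishes for $i>l$, and by (2.1) its mean over $u$ is $p_{i,l}Y(e_0)$.

We first bound this polynomial for complex $u$ with $u\cdot u=1$. Let $\rho>0$, $\cosh a=1+\rho$ and $|t-1|=\rho/|u|^2$. Since $|u|\ge1$, the points $y=te_0\pm\sqrt{1-t^2}\,u$ satisfy

$$|y|^2\le(1+\rho)^2+\rho(2+\rho)=\cosh2a .$$

Cauchy's estimate in $t$, Lemma 2.3(i) and (2.2) give

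$$|c_i(Y,u)|\le C(l+1)^{(q-1)/2}\,|u|^{2i}\rho^{-i}P_l(1+\rho).$$

The ratio $p_{i+1,l}/p_{i,l}=(\lambda_l-\lambda_i)/((i+1)(q+2i))$ decreases in $i$. For a given $i\le l$ we can therefore choose $\rho$ so that $p_{i,l}\rho^i$ is the largest of the $l+1$ terms of $P_l(1+\rho)$. Hence

$$|c_i(Y,u)|\le C(l+1)^q|u|^{2i}p_{i,l}.$$

Let $q\ge2$ and $i\le m$. On the set $T_{1/\sqrt m}$ belonging to $S^{q-1}$ we have $|u|^{2i}\le e^2$. By Lemma 2.3(ii), the harmonic component of degree $k$ of $c_i(Y,\cdot)$ is bounded by

$$C\sqrt m\,(k+1)^qe^{-k/\sqrt m}(l+1)^qp_{i,l}.$$

Take the cubature of Lemma 2.2 on $S^{q-1}$ of degree $J=\lceil C\sqrt m\log(m/\eta)\rceil$, with $C$ large. Its set of nodes $U$ has $O(J^{q-1})$ elements, and summation over $k>J$ gives

$$\Big|\sum_{u\in U}a_uc_i(Y,u)-p_{i,l}Y(e_0)\Big|\le\eta(l+1)^qp_{i,l}.\tag{3.1}$$

Both sides vanish when $i>l$. For $q=1$ take $U=S^0$, and the left side is always zero.

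From $\lambda\pi_i=\pi_{i+1}+\lambda_i\pi_i$ we see that $\lambda^j$ is a combination of $\pi_0,\dots,\pi_j$ with nonnegative coefficients. Hence (2.1) and (3.1) yield functionals $D_j$, $j\le m$, formed from derivatives of order at most $2m$ along the geodesics with directions in $U$, such that

$$|D_jY-\lambda_l^jY(e_0)|\le\eta(l+1)^q\lambda_l^j .$$

Apply $\sum Q_jD_j$ in the variable $y$ to $\phi(x\cdot y)=\sum\hat\phi(l)d_lP_l(x\cdot y)$. This produces the second error term of the lemma.

Finally, replace the derivatives by difference quotients at $\theta=0,\delta,\dots,2m\delta$. Since $\phi\in C^\infty[-1,1]$ and $\mathcal Q$ is finite, one small $\delta$ makes all the additional uniform errors at most $\eta$. At most $(2m+1)|U|$ centres have been used. $\square$

## 4. Construction of the Activation and Its Networks

Let $m_1,m_2,\dots$ be positive integers with $\sum m_j2^{-j}<\infty$. Define $\phi\in C^\infty[-1,1]$ by

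$$\hat\phi(l)=\frac1{F(\lambda_l)},\qquad F(\lambda)=\prod_{j\ge1}(1+2^{-j}\lambda)^{m_j}=\prod_{i\ge1}\Big(1+\frac\lambda{\rho_i}\Big),\tag{4.1}$$

where $\rho_1\le\rho_2\le\cdots$. Put $t_m=\sum_{i>m}1/\rho_i$. Wide kernels will be treated by an operator of the kind used in [1, 2],

$$M_L(f,x)=\sum_{\xi\in\mathcal C_{5L}}a_\xi\Big(\sum_{l\le L}F(\lambda_l)Y_lf(\xi)\Big)\phi(x\cdot\xi).$$

Narrow kernels will be obtained by cancelling the first factors of $F$. The constants in the next two lemmas depend only on $q$.

**Lemma 4.1.** *If $2^j\le\lambda_L<2^{j+1}$ and $m_j>q$, then*

$$\Big\|\sum_{l\le L}Y_lf-M_L(f)\Big\|_\infty\le CL^{2q}2^{-m_j}\|f\|_1 .$$

*Proof.* The inner sum in $M_L$ is bounded by $CL^qF(\lambda_L)\|f\|_1$. For $l>4L$ we have

$$F(\lambda_L)/F(\lambda_l)\le(2\lambda_L/\lambda_l)^{m_j}\le2^{-m_j}(4L/l)^{q+1}.$$

Now apply (2.3) with $L'=4L$. $\square$

**Lemma 4.2.** *There is a constant $C_0$ with the following property. Suppose that $X\ge C_0$, $C_0\log X\le N\le X$, and*

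$$t_m\le s_N<t_{m-1},\qquad t_m\rho_m\ge C_0\log X .$$

*Then some real polynomial $Q$ of degree at most $m+O(\log X)$ satisfies*

$$\sum_ld_l\Big|\frac{Q(\lambda_l)}{F(\lambda_l)}-\hat v_N(l)\Big|\le\frac1{2X},\qquad\sum_l(l+1)^qd_l\frac{Q^*(\lambda_l)}{F(\lambda_l)}\le X^{q+1}.$$

*Proof.* Put $k=\lceil(2q+2)\log X\rceil$ and $\Lambda=4k/t_m$. Since $0\le s_N-t_m<1/\rho_m\le t_m$, we have $t_m\sim1/N$ and $\Lambda\sim N\log X$. Let

$$F_m(\lambda)=\prod_{i\le m}(1+\lambda/\rho_i),\qquad W=F_m/F,\qquad E=\omega_N/W .$$

The function $E$ is entire. For $|\lambda|\le\Lambda$, the numbers $\lambda/\rho_i$ ($i>m$) and $\lambda/\lambda_i$ ($i>N$) are $O(1/C_0)$. Hence

$$|\log E(\lambda)|\le\Lambda(s_N-t_m)+\Lambda^2\Big(\frac{t_m}{\rho_m}+\frac{s_N}{\lambda_{N+1}}\Big)=O(C_0^{-1}\log X).$$

For large $C_0$ this gives $|E|\le\sqrt X$ on the disc, so the $i$th Taylor coefficient of $E$ is at most $\sqrt X\Lambda^{-i}$ in modulus. Let $E_k$ be its Taylor polynomial of degree $k$, and set $Q=F_mE_k$. Then $Q/F=E_kW$, and

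$$|Q/F-\omega_N|=|E_k-E|\,W\le2^{-k}\sqrt X,\qquad0\le\lambda\le\Lambda/2 .\tag{4.2}$$

The numbers $\theta_i=2k/(t_m\rho_i)$, $i>m$, lie in $[0,1]$ and have sum $2k$. For $\lambda\ge0$ we have $1+\lambda/\rho_i\ge(1+2\lambda/\Lambda)^{\theta_i}$, whence $W\le(1+2\lambda/\Lambda)^{-2k}$. Together with (2.4), this gives

$$\frac{Q^*(\lambda)}{F(\lambda)}\le E_k^*(\lambda)W(\lambda)\le\sqrt X\Big(1+\frac{2\lambda}\Lambda\Big)^{-k},\qquad\hat v_N(l)\le\Big(1+\frac{2\lambda_l}\Lambda\Big)^{-k}.\tag{4.3}$$

Use (4.2) for $\lambda_l\le\Lambda/2$ and (4.3) for the other $l$. The first sum of the lemma is then $O(\sqrt X\,2^{-k}\Lambda^{q/2})$. By (4.3) the second is $O(\sqrt X\Lambda^q)$. Both assertions follow from $\Lambda=O(X\log X)$. $\square$

Let $\phi_*$ be the activation (4.1) with

$$m_j=j\,\lceil\operatorname{hl}(2^j)\rceil .$$

**Theorem 4.1.** *As $X\to\infty$, there is a set of at most $(\operatorname{hl}X)^{(q+1)/2+o(1)}$ centres such that every $v_N(x_0)$, $0\le N\le X$, is within $1/X$ in the uniform norm of a $\phi_*$-network with these centres.*

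*Proof.* First let $N\le\operatorname{hl}X$, and take $L=\lceil\sqrt{\operatorname{hl}X}\,\log X\rceil$. The index $j$ of Lemma 4.1 has $2^j\ge\operatorname{hl}X$, so that $j\to\infty$ and

$$m_j\ge j\operatorname{hl}(\operatorname{hl}X)=j\log X .$$

By Lemma 4.1 and (2.4), $M_L$ approximates $v_N(x_0)$ within $o(1/X)$. It uses $O(L^q)=(\operatorname{hl}X)^{q/2+o(1)}$ centres, which do not depend on $N$.

Next let $\operatorname{hl}X<N\le X$. Choose $m$ with $t_m\le s_N<t_{m-1}$, and write $\rho_m=2^j$. From $m_{j+1}2^{-j-1}\le t_m\le1/N$ we obtain $2^{j+1}>\operatorname{hl}X$, and then

$$t_m\rho_m\ge\tfrac12m_{j+1}\ge\tfrac12(j+1)\log X .$$

Thus Lemma 4.2 applies for large $X$. On the other hand,

$$\frac1{X+q}\le s_N<t_{m-1}\le\sum_{i\ge j}m_i2^{-i}=O(2^{-j/2}).$$

Hence $2^j=O(X^2)$, and Lemma 2.1 gives $m\le jm_j\le(\operatorname{hl}X)^{1+o(1)}$, uniformly in $N$. Apply Lemma 3.1, with $\eta=X^{-q-3}$, to the finitely many polynomials supplied by Lemma 4.2. This treats all the remaining $N$ with $(\operatorname{hl}X)^{(q+1)/2+o(1)}$ common centres. $\square$

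For $\alpha>0$, expand $|x-e_0|^\alpha=2^\alpha\big(1-\frac{1+x_0}2\big)^{\alpha/2}$ in powers of $\frac{1+x_0}2$. The coefficients are $O(N^{-1-\alpha/2})$, and $c_N\ge1$. Truncate the series and apply Theorem 4.1 with a power of $X$ in place of $X$. Since the centres are common to all $N$,

$$n_\infty(|x-e_0|^\alpha,\phi_*;X)\le(\operatorname{hl}X)^{(q+1)/2+o(1)}.\tag{4.4}$$

Let $B^r_\tau$ be the class of all $f=\sum_{j\ge0}f_j$ with $f_j\in\Pi_{2^j}$ and $\|f_j\|_\tau\le2^{-jr}$. This is a ball of the Besov space $B^r_{\tau,\infty}(S^q)$.

**Theorem 4.2.** *Let $1\le p\le\infty$, $0<\tau\le p$ and $r>q(1/\tau-1/p)$. Then*

$$\sup_{f\in B^r_\tau}n_p(f,\phi_*;X)\le X^{q/r}(\operatorname{hl}X)^{(q+1)/2+o(1)} .$$

*Proof.* It suffices to reach the error $O(1/X)$. Put $\beta=1/\tau-1/p$, choose $\delta>0$ with $(q+\delta)\beta<r$, and choose $J$ with $2^{Jr}\sim X$. By Lemma 2.2, the terms $f_j$ with $j>AJ$ contribute $O(1/X)$ in $L^p$ for a suitable constant $A$.

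Fix $j\le AJ$, and let $N=B4^j$ with a large fixed integer $B$. We have $1/\omega_N(\lambda)=\sum\alpha_k\lambda^k$ with $0\le\alpha_k\le s_N^k\le N^{-k}$. By the last inequality of Lemma 2.2, the polynomial $g=\sum\alpha_k(-\Delta)^kf_j$ satisfies

$$v_N*g=f_j,\qquad\|g\|_\tau\le C2^{-jr}.$$

Let $L=2^j\lceil\log X\rceil$. The tail in (2.4) is then smaller than every power of $1/X$, so (2.3) gives

$$f_j(x)=\sum_{\xi\in\mathcal C_{2L}}a_\xi g(\xi)v_N(x\cdot\xi)+O(X^{-2}),\qquad\sum_\xi a_\xi v_N(x\cdot\xi)\le2 .$$

The second relation and Hölder's inequality imply, for any numbers $c_\xi$,

$$\Big\|\sum a_\xi c_\xi v_N(x\cdot\xi)\Big\|_p\le2\Big(\sum a_\xi|c_\xi|^p\Big)^{1/p}.$$

For $j\le J$ keep all the terms. For $j>J$ keep only the $n_j=\lceil2^{Jq-\delta(j-J)}\log^qX\rceil$ terms with the largest $|g(\xi)|$. The discarded values have $\ell^p$ norm at most $n_j^{-\beta}$ times the $\ell^\tau$ norm of all the values. By Lemma 2.2, the total discarded part has $L^p$ norm at most

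$$C\sum_{j>J}\Big(\frac{2^{jq}\log^qX}{n_j}\Big)^\beta2^{-jr}\le C\sum_{j>J}2^{(j-J)(q+\delta)\beta-jr}=O(1/X).$$

We have kept $O(X^{q/r}\log^qX)$ kernels. Their degrees, and the sum of the moduli of their coefficients, are bounded by a power of $X$. Replace each kernel by a rotated network from Theorem 4.1, applied with a sufficiently high power of $X$, and use Lemma 2.1. $\square$

**Theorem 4.3.** *There exist $\phi_1,\phi_2\in C^\infty[-1,1]$ such that, for large $X$, every $v_N(x_0)$, $N\le X$, is within $1/X$ in the uniform norm of a combination of $O(\log^{8q}X)$ translates of $\phi_1$ and $\phi_2$.*

*Proof.* Put

$$R_0(\lambda)=\prod_{j\ge1}(1+2^{-j}\lambda),\qquad R_k(\lambda)=\prod_{j\le k^2}(1+2^{-j}\lambda)^{k^2}\quad(k\ge1).$$

Let $\varphi_k$ be the activation (4.1) with $F=R_0R_k$, and let $X=e^k$ with $k$ large. For $N\le k^2$, Lemma 4.1 and (2.4) with $L=k^2$ give the error $o(1/X)$. For $k^2<N\le X$, choose $m$ and $\rho_m=2^j$ as in Theorem 4.1. Then $1/(X+q)<(k^2+1)2^{1-j}$, so that $j=O(k)$, $m=O(k^3)$ and $t_m\rho_m\ge k^2/2$. Lemmas 4.2 and 3.1 therefore apply.

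In both cases $v_N(x_0)$ is within $e^{-k}$ of a $\varphi_k$-network with $O(k^{3q})$ centres. Let $\Gamma_k\ge1$ bound the sum of the moduli of the coefficients in each of these finitely many networks, with $\Gamma_k=1$ for small $k$. Put $\delta_1=1$, $\delta_{k+1}=e^{-k}\delta_k/\Gamma_k$, and define, at $\lambda=\lambda_l$,

$$\hat\phi_1=\frac1{R_0},\qquad\hat\phi_2=\frac1{R_0}\sum_{i\ge1}\frac{\delta_i}{R_1\cdots R_i}.$$

With $U_k=\sum_{i<k}\delta_iR_{i+1}\cdots R_{k-1}$ we have

$$0\le\delta_k^{-1}\big(R_1\cdots R_{k-1}\,\hat\phi_2-U_k\,\hat\phi_1\big)-\hat\varphi_k\le\frac{2e^{-k}}{\Gamma_kR_0}.$$

Thus, up to a uniform error $O(e^{-k}/\Gamma_k)$, a translate of $\varphi_k$ is obtained from $\phi_1(x\cdot y)$ and $\phi_2(x\cdot y)$ by differential operators in $y$ of order at most $2k^5$. Difference quotients on grids of $O(k^{5q})$ points reproduce these operators to any accuracy. Substitution into the $\varphi_k$-networks gives the error $O(e^{-k})$ with $O(k^{8q})$ translates. For general $X$, take $k=\lceil\log X+C\rceil$. $\square$

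## 5. The Lower Bound for Arbitrary Activations

Let $\mathbb B$ be the unit ball of $\mathbb C^{q+1}$, with points $z=(z_0,z')$ and normalized volume $dV$. Put $\gamma=q+2$. The Bergman space $A^2(\mathbb B)$, with norm $\|\cdot\|$, has the normalized reproducing kernels

$$k_w(z)=(1-|w|^2)^{\gamma/2}(1-z\cdot\bar w)^{-\gamma}.$$

The pseudohyperbolic metric $\varrho$ is given by $1-\varrho(z,w)^2=(1-|z|^2)(1-|w|^2)/|1-z\cdot\bar w|^2$. Let $U(w)$ be the $\varrho$-ball of radius $1/3$ about $w$. For bounded holomorphic $f$ we use two standard facts (see [20, Chapter 2]):

$$|\langle f,k_w\rangle|^2\le C\int_{U(w)}|f|^2dV,\qquad f(z)=C(q)\int_{\mathbb B}f(w)k_w(z)^2\,dV(w).\tag{5.1}$$

The second is the reproducing formula for the weight $(1-|w|^2)^\gamma$.

**Lemma 5.1.** *Let $0<\delta\le\varepsilon$. Let $\xi_1,\dots,\xi_n\in\mathbb B$ be distinct with $1-|\xi_j|^2\ge\varepsilon$, and let $\mathcal P$ be the orthogonal projection onto the span of the $k_{\xi_j}$. Suppose that $w_0,\zeta\in\mathbb C$ and that all the points $w_u=(w_0,\zeta u)$, $u\in S^{q-1}$, satisfy*

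$$1-|w_u|^2=\delta,\qquad|\zeta|^2\ge\varepsilon,\qquad\|\mathcal Pk_{w_u}\|\ge c_0 .$$

*Then $n\ge c(q)\,c_0^2\,(\varepsilon/\delta)^{(q+1)/2}$.*

*Proof.* Put $A=1-|w_0|^2=|\zeta|^2+\delta\ge\varepsilon$, and define

$$\chi(z)=\frac{\bar\zeta^2}{|\zeta|^2}\,\frac{A\,z'\cdot z'}{(1-\bar w_0z_0)^2},\qquad\Theta(z)=\frac1{1+\delta/A-\chi(z)} .$$

With $d=|z_0-w_0|$ we have $|1-\bar w_0z_0|^2=A(1-|z_0|^2)+d^2$ and $|1-\bar w_0z_0|\le A+d$. Hence

$$1-|\chi(z)|\ge\frac{A(1-|z|^2)+d^2}{2(A^2+d^2)} .$$

So $\Theta$ is bounded, $\operatorname{Re}\Theta>0$ on $\mathbb B$, and $|\Theta(\xi_j)|\le2A/\varepsilon$. Moreover $\Theta(w_u)=A/(2\delta)$, and Harnack's inequality gives $\operatorname{Re}\Theta\ge cA/\delta$ on $U(w_u)$.

Let $f_1,\dots,f_n$ be an orthonormal basis of the range of $\mathcal P$. The adjoint of multiplication by $\Theta$ maps $k_{\xi_j}$ to $\overline{\Theta(\xi_j)}k_{\xi_j}$. Computing its trace on this range in two ways, we get

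$$\int_{\mathbb B}\operatorname{Re}\Theta\,\sum_i|f_i|^2\,dV=\sum_j\operatorname{Re}\Theta(\xi_j)\le\frac{2nA}\varepsilon .$$

By (5.1), each $U(w_u)$ contributes at least $cc_0^2A/\delta$ to this integral. Finally,

$$1-w_u\cdot\bar w_v=\delta+\tfrac12|\zeta|^2|u-v|^2 .$$

If $|u-v|^2\ge2\delta/\varepsilon$, then $\varrho(w_u,w_v)\ge\sqrt3/2$, and the two balls are disjoint. There are at least $c(\varepsilon/\delta)^{(q-1)/2}$ directions with this separation, and the lemma follows. $\square$

Now fix a nonzero activation $\phi$, normalized by $\|\phi(x_0)\|_1=1$, and write $b_l=\hat\phi(l)$, so that $|b_l|\le1$. Call an activation $\psi$ *nondegenerate* if $|\hat\psi(l)|\ge cl^{-C}$ for all $l\ge1$. For example, $\psi(t)=\sqrt{2-2t}$ is nondegenerate, because $\hat\psi(l)=\hat\psi(0)(-\frac12)_l/(q+\frac12)_l$. Let $\mathcal B(X)$ denote either

$$\max_{N\le X}n_1(v_N(x_0),\phi;X)\qquad\text{or}\qquad n_1(\psi(x_0),\phi;X)\ \text{ for a fixed nondegenerate }\psi .$$

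In both cases there is a $\kappa\ge2$ with the following property. For $D\ge\kappa+1$ and large $L$ there are a real measure $\mu=\sum c_j\delta_{y_j}$ with at most $\mathcal B(L^D)$ atoms, and numbers $\psi_l$, such that

$$|b_l\,\mu(Y)-\psi_lY(e_0)|\le L^{-D}\|Y\|_\infty\qquad(Y\in H_l,\ l\ge1).\tag{5.2}$$

Here $|\psi_l|\le C$ for all $l$, and $|\psi_l|\ge L^{-\kappa}$ for $1\le l\le L$. Indeed, integrate the error of an approximating network against $Y$ and use the Funk–Hecke formula. In the first case take $N=\lfloor L^3\rfloor$ and use (2.4).

We shall also need a polynomial vanishing at $n$ given centres $y_j$. Put

$$Q(x)=\prod_{j=1}^n\big(1-(x\cdot y_j)^{2k}\big),\qquad k=\lceil Cn^2\rceil .$$

It is even and vanishes at every $y_j$. Since $\int(x\cdot y)^{2k}d\sigma=O(k^{-1/2})$, a large $C$ gives

$$0\le Q\le1,\qquad\int(1-Q)\,d\sigma\le\frac1{2q+2},\qquad\deg Q=O(n^3).\tag{5.3}$$

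Finally, define

$$\Omega(L)=\max_{1\le l\le L}\log\frac1{|b_l|},\qquad\Phi(a)=\sup_{l\ge1}\Big(\log\frac1{|b_l|}-al\Big).$$

The function $\Phi$ is convex and nonincreasing, and $\Phi(a)\ge-a$.

**Lemma 5.2.** *If $\mathcal B(X)=X^{o(1)}$, then $b_l\ne0$ for all $l\ge1$, and $\Omega(L)=O(\sqrt L)$.*

*Proof.* Use (5.2) with $D=\kappa+1$ and $Y=(x_0+ix_1)^l$. Then $\mu(Y)$ is a power sum $\mu_l=\sum_{j\le n}c_jz_j^l$ with $|z_j|\le1$, and $n\le L^{1/3}$ for large $L$. We obtain

$$\tfrac12L^{-\kappa}\le|b_l\mu_l|\le C,\qquad1\le l\le L .$$

In particular $b_l\ne0$.

Interpolate $z^{l-1}$ at $z_1,\dots,z_n$ in Newton's form. The $k$th divided difference has modulus at most $\binom{l-1}k$, and the moduli of the coefficients of $\prod_{i\le k}(z-z_i)$ have sum at most $2^k$. Hence $|\mu_l|\le(2l)^n\max_{1\le k\le n}|\mu_k|$. It follows that

$$\Omega(L)\le\Omega(L^{1/3})+CL^{1/3}\log L ,$$

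and iteration finishes the proof. $\square$

**Lemma 5.3.** *If $\mathcal B(X)=X^{o(1)}$, then for all small $a>0$*

$$\Phi(2a)-\Phi(4a)\le C\,\mathcal B(a^{-C})^{2/(q+1)}\log(1/a).$$

*Proof.* Take $\mu$ from (5.2) with $L=a^{-3}$ and a constant $D$ to be fixed in Step 3. Put $n=\mathcal B(a^{-3D})=a^{-o(1)}$. The constants below do not depend on $D$, although the required smallness of $a$ does.

*Step 1: bounds on the complex sphere.* By Lemma 5.2, $\log(1/|b_l|)\le al/4$ for $l>a^{-3}$. For $a/2\le a'\le2a$, the supremum $\Phi(a')$ is therefore attained at some $l\le a^{-3}$, and

$$\sum_{l\ge1}d_l\,e^{-a'l}/|b_l|\le a^{-C}e^{\Phi(a')} .$$

In particular, for $a_-=a-a^3$ we have $\Phi(a_-)\le\Phi(a)+1$.

Let $\mu^\circ$ be the average of $\mu$ over the orthogonal maps fixing $e_0$. It satisfies (5.2) as well. Hence, for $Y\in H_l$ and $l\ge1$,

$$|\mu(Y)|+|\mu^\circ(Y)|\le C\|Y\|_\infty/|b_l|,\qquad|(\mu-\mu^\circ)(Y)|\le2a^{3D}\|Y\|_\infty/|b_l| .$$

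The polynomial $Q$ of (5.3) has degree at most $1/a$ and mean at least $1/2$. Expanding the identity $\mu(Q)=0$ in harmonics gives $|\mu^\circ(1)|=|\mu(1)|\le a^{-C}e^{\Phi(a')}$. Also $(\mu-\mu^\circ)(1)=0$. By Lemma 2.3(ii), every $g$ holomorphic near $T_{a'}$ satisfies

$$|\mu^\circ(g)|\le a^{-C}e^{\Phi(a')}\sup_{T_{a'}}|g|,\qquad|(\mu-\mu^\circ)(g)|\le a^{3D-C}e^{\Phi(a')}\sup_{T_{a'}}|g| .\tag{5.4}$$

*Step 2: transfer to the ball.* Let $R=\sqrt{\cosh2a}$, and let $\nu,\nu^\circ$ be the images of $\mu,\mu^\circ$ under $y\mapsto y/R$. For a measure $\vartheta$ compactly supported in $\mathbb B$, put $\|\vartheta\|_*=\sup_w|\vartheta(k_w^2)|$. By (5.1), for bounded holomorphic $f$,

$$|\vartheta(f^2)|\le C\|\vartheta\|_*\|f\|^2 .\tag{5.5}$$

We claim that

$$\|\nu^\circ\|_*\ge a^Ce^{\Phi(a)} .\tag{5.6}$$

Put $\mathcal H(w)=\int(1-z\cdot w)^{-2\gamma}d\nu^\circ(z)$, so that $\nu^\circ(k_w^2)=(1-|w|^2)^\gamma\mathcal H(\bar w)$. On the sphere,

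$$g(x):=\mathcal H(x/R)=\int\Psi(x\cdot y)\,d\mu^\circ(y),\qquad\Psi(t)=(1-t/R^2)^{-2\gamma}.$$

The function $(1-t/R^2)^{-(q+1)/2}$ is the Poisson kernel $\sum d_le^{-2al}P_l(t)$ times a constant greater than $1$. The remaining factor of $\Psi$ is a power series with nonnegative coefficients and constant term $1$. Multiplication by $t$ preserves nonnegativity of Legendre coefficients, so $\hat\Psi(l)\ge e^{-2al}$.

Choose $l\le a^{-3}$ attaining $\Phi(a)$. By (5.2),

$$|Y_lg(e_0)|=\hat\Psi(l)\,d_l\,|\mu^\circ(P_l(x_0))|\ge\tfrac12d_l\,e^{-2al}a^{3\kappa}/|b_l| .$$

Lemma 2.3(ii) now gives $\sup_{T_{a_-}}|g|\ge a^Ce^{\Phi(a)}$. Since $1-|z|^2\ge a^4$ on $T_{a_-}/R$, this proves (5.6).

*Step 3: the maximizing kernels have large projections.* On $T_{a_-}/R$ we have $|k_w^2|\le a^{-C}$ for every $w$. By (5.4) and (5.6), we may fix $D$ so large that

$$\|\nu-\nu^\circ\|_*\le a\|\nu^\circ\|_* .$$

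The function $\mathcal H$ is bounded on $\mathbb B$, so $\|\nu^\circ\|_*$ is attained at some point $(w_0,w')$. Since $\mathcal H$ is invariant under $O(q)$, its Taylor series depends only on $w_0$ and $w'\cdot w'$. Choose $\zeta$ with $\zeta^2=w'\cdot w'$. Then $|\zeta|\le|w'|$, so every $w_u=(w_0,\zeta u)$, $u\in S^{q-1}$, is a maximizing point too.

Let $\mathcal P$ be the projection of Lemma 5.1 for the atoms of $\nu$, and let $f=\mathcal Pk_{w_u}$. The functions $f$ and $k_{w_u}$ agree at the atoms, so $\nu(f^2)=\nu(k_{w_u}^2)$. By (5.5),

$$\|\nu^\circ\|_*\le|\nu^\circ(f^2)|+|(\nu-\nu^\circ)(k_{w_u}^2-f^2)|\le C(\|f\|^2+a)\|\nu^\circ\|_* .$$

Thus $\|\mathcal Pk_{w_u}\|\ge c$ for every $u$.

*Step 4: location of the maximizing points.* Put $s=C_1n^{2/(q+1)}$ with a large constant $C_1$. For small $a$ we have $1\le s\le1/a$. Suppose that, for a large constant $C_2$,

$$\Phi(2a)-\Phi(4a)>2C_2\,s\log(1/a).$$

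By convexity, $\Phi(a+a/s)\le\Phi(a)-C_2\log(1/a)$.

Fix $w=w_u$. If $|1-z\cdot\bar w|\ge a^3$ held throughout $T_{a+a/s}/R$, then (5.4) would give $\|\nu^\circ\|_*\le a^{C_2-C}e^{\Phi(a)}$. This contradicts (5.6) when $C_2$ is large. Hence there is a point $z$ with

$$z\cdot z=R^{-2},\qquad|z|^2\le1+Ca^2/s,\qquad|1-z\cdot\bar w|<a^3\le a^2/s .$$

It follows that

$$|z-w|^2+(1-|w|^2)=|z|^2+1-2\operatorname{Re}(z\cdot\bar w)\le Ca^2/s .$$

Moreover $|z|\ge1-a^3$ and $|z_0|^2\le R^{-2}+|z'|^2$. Therefore $2|z'|^2\ge|z|^2-R^{-2}\ge a^2$. For large $C_1$ we conclude that

$$|\zeta|\ge a/2,\qquad1-|w|^2\le Ca^2/s\le a^2/4 .$$

The atoms $\xi$ of $\nu$ satisfy $1-|\xi|^2=1-R^{-2}\ge a^2/4$. Lemma 5.1 with $\varepsilon=a^2/4$ gives

$$n\ge cs^{(q+1)/2}=cC_1^{(q+1)/2}n ,$$

where $c$ does not depend on $C_1$. This is impossible for large $C_1$, and the lemma is proved. $\square$

The next theorem says that an activation which resolves fine scales cheaply must be expensive on a linear function.

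**Theorem 5.1.** *Let $\phi$ be an activation with $\mathcal B(X)=X^{o(1)}$. There is a constant $C$ such that, whenever $X\ge2$ and the integer $n\ge2$ satisfies $n\ge n_1(x_0,\phi;X)$,*

$$\log X\le C\,\mathcal B(n^C)^{2/(q+1)}\log^2n .$$

*Proof.* Sum Lemma 5.3 over dyadic values of $a$, and use $\Omega(L)\le\Phi(1/L)+1$. This gives

$$\Omega(L)\le C\,\mathcal B(L^C)^{2/(q+1)}\log^2L,\qquad L\ge2 .\tag{5.7}$$

Let $G\in\Sigma_n(\phi)$ satisfy $\|x_0-G\|_1\le1/X$, and take $Q$ from (5.3) for its centres. The polynomial $x_0Q$ is odd, so it has mean zero. Put

$$g=\sum_{l\ge1}b_l^{-1}Y_l(x_0Q).$$

Then $g$ has mean zero, and $\phi*g=x_0Q$ vanishes at the centres. Hence $\int Gg\,d\sigma=0$. Also

$$\Big|\int x_0\,g\,d\sigma\Big|=\frac1{|b_1|}\int x_0^2Q\,d\sigma\ge\frac1{2q+2},\qquad\|g\|_\infty\le Cn^{3q}e^{\Omega(Cn^3)} .$$

Thus $X\le Cn^{3q}e^{\Omega(Cn^3)}$, and (5.7) completes the proof. $\square$

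**Theorem 5.2.** *Let $q\ge1$ and $1\le p\le\infty$. Let $\mathcal N_\phi(X)$ denote one of the following quantities:*

(a) $\max_{N\le X}n_p(v_N(x_0),\phi;X)$;

(b) $n_p(\psi(x_0)+x_1,\phi;X)$, *where $\psi$ is a fixed nondegenerate Hölder continuous function on $[-1,1]$.*

*Then every activation $\phi$ satisfies*

$$\limsup_{X\to\infty}\frac{\log\mathcal N_\phi(X)}{\log\operatorname{hl}X}\ge\frac{q+1}2,$$

*and some $\phi\in C^\infty[-1,1]$ satisfies*

$$\mathcal N_\phi(X)=(\operatorname{hl}X)^{(q+1)/2+o(1)} .$$

*In case* (a), *and for the function $|x-e_0|+x_1$ in case* (b), *one may take $\phi=\phi_*$.*

*Proof.* We show first that if the upper limit is finite, then even the lower limit is at least $(q+1)/2$. Take the version of $\mathcal B$ corresponding to the case considered. Then

$$\mathcal B(X)\le2\mathcal N_\phi(X),\qquad n_1(x_0,\phi;X)\le2\mathcal N_\phi(X).$$

In case (a) this follows from $v_1(t)=1+t$. In case (b), take the even and odd parts of an approximating network under $x_1\mapsto-x_1$, and rotate $e_1$ to $e_0$ in the odd part.

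Suppose that $\mathcal N_\phi(X)\le(\operatorname{hl}X)^A$ for some $A>0$ and all large $X$. Then Theorem 5.1 applies, with some constant $C$. For large $Z$, put $n=\lfloor Z^{1/C}\rfloor$ and define $X$ by $2(\operatorname{hl}X)^A=n$. By Lemma 2.1,

$$\log X=\operatorname{hl}\big((n/2)^{1/A}\big)=(\operatorname{hl}Z)^{1+o(1)} .$$

Theorem 5.1 therefore gives

$$(\operatorname{hl}Z)^{1+o(1)}\le C\,\big(2\mathcal N_\phi(Z)\big)^{2/(q+1)}\log^2Z .$$

Since $\log Z=(\operatorname{hl}Z)^{o(1)}$, we obtain $\mathcal N_\phi(Z)\ge(\operatorname{hl}Z)^{(q+1)/2-o(1)}$.

It remains to prove the upper bounds. In case (a) use Theorem 4.1. For $|x-e_0|+x_1$ use (4.4) together with $x_1=v_1(x_1)-1$.

For a general $\psi$ of Hölder exponent $\alpha\le1$, define $\phi\in C^\infty[-1,1]$ by $\hat\phi=\hat\psi\,\hat\phi_*$. Convolution with $\psi$ maps $\Sigma_n(\phi_*)$ into $\Sigma_n(\phi)$ and is bounded in the uniform norm. It maps $v_1(x_1)$ to $\hat\psi(0)+\hat\psi(1)x_1$, where $\hat\psi(1)\ne0$. It maps $v_N(x_0)$ to a function whose uniform distance from $\psi(x_0)$ is at most

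$$C\int|y-e_0|^\alpha v_N(y_0)\,d\sigma(y)\le C\big(2-2\hat v_N(1)\big)^{\alpha/2}=O(N^{-\alpha/2}).$$

Apply Theorem 4.1 at the two poles $e_0$ and $e_1$, with a sufficiently high power of $X$. By Lemma 2.1, $\mathcal N_\phi(X)\le(\operatorname{hl}X)^{(q+1)/2+o(1)}$. $\square$
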